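# The best-fit heuristic for strip packing with few rectangle types: A single-exponential implementation and lower bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cutting and packing; Rectangular strip packing; Best-fit heuristic; High multiplicity; Time complexity; Lower bound

## Abstract

We study how fast the height produced by the best-fit heuristic of Burke et al. (with left placement and fixed orientation) can be computed when the $n$ rectangles are given as $d$ types with binary multiplicities, in $b$ bits. The $O(n\log n)$ implementation of Imahori and Yagiura is optimal on instances with $n$ distinct widths, but their lower bound does not cover this case. We give an implementation that runs in $2^{O(d)}b^{O(1)}$ time, and we prove unconditionally that no deterministic algorithm runs in $2^{o(d)}b^{O(1)}$ time. Indeed, it is EXPTIME-complete to distinguish instances that the heuristic solves almost optimally from those on which it loses a factor of almost 2 or more. For explicitly listed rectangles the same task is P-complete. Finally, under the strong exponential time hypothesis, the height cannot be computed in $n^{1-\varepsilon}b^{O(1)}$ time for any $\varepsilon>0$.

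## 1. Introduction

The rectangular strip packing problem asks for a placement of rectangles in a strip of fixed width that uses as little height as possible. It models the cutting of parts from a roll of material. The problem is NP-hard, and large instances are usually solved by heuristics. A standard one is the *best-fit heuristic* of Burke et al. [3], which repeatedly covers the lowest part of the current skyline with the widest rectangle that fits.

Imahori and Yagiura [10] implemented this heuristic in $O(n\log n)$ time for $n$ rectangles. They proved this optimal by making the heuristic sort $n$ distinct widths. A cutting order, however, typically specifies a few types of rectangles and a demand for each. Such an input may be exponentially shorter than $n$, and it leaves almost nothing to sort. The heuristic then tends to stack identical rectangles in columns, so one may hope to compute the required length of material without placing them one by one.

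In this paper, we determine how far this idea can be taken. Let $d$ be the number of types and $b$ the length of the input. As in the analysis of [10], rectangles are placed at the left end of a segment. Their orientation is fixed. We prove three results.

1. The height produced by the heuristic can be computed in $2^{O(d)}b^{O(1)}$ time (Theorem 1).
2. For some constant $\delta>0$, no deterministic algorithm computes it in $2^{\delta d}b^{O(1)}$ time. This needs no unproved hypothesis. Deciding whether the height exceeds a given bound is EXPTIME-complete, and it is P-complete for explicitly listed rectangles. These lower bounds hold even with a gap of almost a factor 2 (Theorem 2).
3. Under the strong exponential time hypothesis, the height cannot be computed in $n^{1-\varepsilon}b^{O(1)}$ time (Theorem 3). The exponent of $n$ achieved in [10] is then optimal even if the input is compact and only one number is requested.

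Section 2 defines the problem and reviews earlier work. Section 3 describes the heuristic. Sections 4 and 5 treat the time complexity in terms of $d$ and of $n$, respectively, and Section 6 concludes.

## 2. Strip packing with multiplicities

### 2.1. Problem description

An instance consists of a strip width $W$ and $d$ types. Type $j$ has width $w_j\le W$, height $h_j$ and multiplicity $n_j$. All numbers are positive integers written in binary, their total length is $b$, and $n=\sum_j n_j$. In constructions we also use rational widths, since multiplying $W$ and all widths by a common factor changes nothing. We write $h_{\rm OPT}$ for the optimal height and $h_{\rm BF}$ for the height produced by the heuristic.

The problem HEIGHT asks whether $h_{\rm BF}\le H$ for a given instance and number $H$. For fixed $0<\varepsilon<1$, the problem GAP$_\varepsilon$ has the same input. It is promised that $H\le h_{\rm OPT}\le(1+\varepsilon)H$ and that

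$$h_{\rm BF}\le(1+\varepsilon)H\quad\text{or}\quad h_{\rm BF}\ge 2H,$$

and we must decide which inequality holds.

Algorithms are deterministic and run on a random access machine with logarithmic cost. The *strong exponential time hypothesis* (SETH) [11] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in $O(2^{(1-\varepsilon)N})$ time.

### 2.2. Literature review

Chazelle [4] gave an efficient implementation of the bottom-left heuristic. For the best-fit heuristic, the original implementation [3] takes $O(n^2+nW)$ time. Besides reducing this to $O(n\log n)$, Imahori and Yagiura [10] showed that the worst-case ratio without rotations is $\Theta(\log n/\log\log n)$. Variants of the heuristic have been evaluated experimentally (e.g., [2]). We know of no earlier lower bound on its running time beyond the sorting bound of [10].

In one dimension, Anderson et al. [1] showed that computing the first-fit decreasing packing is P-complete. Binary multiplicities leave that problem in P, because each item type splits at most one group of identical bins into three groups. Theorem 2 shows that the best-fit heuristic behaves very differently. Optimal one-dimensional bin packing with $d$ types is polynomial for fixed $d$ [8], and was recently shown to be fixed-parameter tractable [13]. Under the exponential time hypothesis it needs time doubly exponential in $d$ [12].

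Hardness of predicting a specific algorithm is also known for the simplex method, where it is NP-hard [6] and in fact PSPACE-complete [7]. Our constructions borrow two general ideas. A queue driven by a periodic stream of signals appears in Cook's universality proof for Rule 110 [5]. The encoding of truth assignments by residues modulo primes goes back to Stockmeyer and Meyer [14].

## 3. The best-fit heuristic

Number the types by decreasing width, and by decreasing height among equal widths. A type is *available* while some copy is unplaced, and *exhausted* afterwards.

The heuristic maintains a skyline, which is initially the floor of the strip. Its maximal horizontal parts are *segments*, and their $y$-coordinates are *levels*. The heuristic selects the lowest segment (the leftmost in case of a tie) and places at its left end the first available type that fits. If none fits, the segment is raised to the level of its lower neighbor, and the space below becomes waste. The heuristic stops when all rectangles are placed.

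We group these operations into *passes*. A pass takes the lowest segment, places as many copies as possible of types $1,2,\ldots,d$ in turn, and raises whatever is left of the segment. The top edges of the copies of one type placed in one pass form a *block*. The raised part is a *gap*. Blocks and gaps are called *pieces*. Thus a pass replaces the pieces of a segment by at most $d$ blocks, followed by at most one gap.

The following invariant holds between passes, from the end of the first pass onward.

(I) No two gaps are adjacent, and the level of a gap is the minimum level of its adjacent blocks.

Indeed, by (I) a gap adjacent to the lowest segment would belong to it. So that segment is bordered by blocks or by the sides of the strip, and the next pass preserves (I).

A *run* is a sequence of consecutive pieces that contains a block. It is *stable* if a pass on a segment of the same total width, with unlimited supply of the available types, reproduces its types and widths in the same order. We use the following observation.

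(S) A run contained in a stable run is stable.

To see this, note that each rectangle of the smaller run was the first type to fit in a space at least as wide as the one it now meets, and it still fits. A final gap remains too narrow for every available type.

## 4. Time complexity in the number of types

### 4.1. Efficient implementation

A pass is *idle* if it reproduces the types and widths of the pieces that it replaces, in the same order, and exhausts no type.

**Lemma 1.** *The skyline never has more than $Q=(d+1)4^d$ pieces, and only $O(d^3 16^d)$ passes are not idle.*

**Proof.** Give the first pass class 0. A later pass has class $j$ if $j$ is the smallest type for which the number of copies placed differs from the number of copies in the replaced blocks. If there is no such type, the pass has no class. Let $c_j$ be the number of passes of class at most $j$, so $c_0=1$. We show that $c_j\le4c_{j-1}$.

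Let $\pi$ be the pass that exhausts type $j$. Let $\Phi$ be the total width of all pieces other than blocks of types $1,\ldots,j$, with $\Phi=0$ at the start. Consider a pass before $\pi$.

- If its class is less than $j$, it increases $\Phi$ by less than $w_j$, because it places type $j$ as long as that type fits.
- If its class is $j$, then types $1,\ldots,j-1$ occupy the same width as before. At least the old number of copies of type $j$ therefore fit. So their number grows, and $\Phi$ decreases by at least $w_j$.
- Otherwise $\Phi$ is unchanged.

Since $\Phi\ge0$, at most $c_{j-1}-1$ passes of class $j$ precede $\pi$. Hence at most $2c_{j-1}$ passes of class at most $j$ occur up to and including $\pi$. Only these can increase the number of blocks of type $j$, each by at most one. After $\pi$, every pass of class $j$ removes such a block and none is created. The number of passes of class $j$ is thus at most $(c_{j-1}-1)+1+2c_{j-1}=3c_{j-1}$. It follows that $c_d\le4^d$.

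A pass without a class does not increase the number of pieces. This gives the bound $Q$, and shows that at most $Q$ passes without a class decrease the number of pieces.

Every other pass without a class merely sorts the pieces of its segment by type, where a gap counts as type $d+1$. Unless it preserves their order, it decreases the number of inversions in the sequence of all pieces. The at most $2Q$ passes counted earlier create at most $(d+1)Q$ inversions each. Finally, at most $d$ passes exhaust a type. In total, $O(dQ^2)$ passes are not idle. □

**Lemma 2.** *At any moment between passes, let $y^*$ be the level of the next pass that is not idle. In $(Qb)^{O(1)}$ time we can compute $y^*$, together with the pieces and remaining multiplicities after all passes below $y^*$.*

**Proof.** While passes are idle, a block of type $j$ at current level $y$ is processed at the levels $y,y+h_j,y+2h_j,\ldots$. By (I), a run lies in a lowest segment exactly when all its blocks are at the lowest level.

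There are $O(Q^2)$ runs. For each unstable run, compute the least common element of the progressions of its blocks, if there is one. This amounts to solving a system of linear congruences. Let $y_1$ be the least value found, or $\infty$ if there is none.

Let $y_2$ be the least level $y$ such that, for some available type, repeating its blocks at all their levels up to $y$ needs at least all its remaining copies. Again $y_2=\infty$ if there is none. This level is found by binary search.

By induction, every pass below $\min(y_1,y_2)$ acts on a stable run and exhausts no type, so it is idle. At level $\min(y_1,y_2)$, the passes cannot all be idle: by (S), one of them would act on an unstable run or would exhaust a type. Hence $y^*=\min(y_1,y_2)$.

We advance each block to the first element of its progression that is at least $y^*$, subtract the copies used, and recover the levels of the gaps from (I). All numbers have $b^{O(1)}$ bits. □

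After the first pass, we alternately apply Lemma 2 and execute the at most $Q$ passes at level $y^*$. Each such pass needs $d$ divisions. At the end, $h_{\rm BF}$ is the highest level of a block. Lemma 1 bounds the number of iterations, and we obtain the following theorem.

**Theorem 1.** *The height $h_{\rm BF}$ can be computed in $2^{O(d)}b^{O(1)}$ time.*

### 4.2. Staircases

Our lower bounds use two groups of types. The *setup types* build a long staircase, and the *working types* then compute on it. The working types have widths at most an integer $Z$.

A *step* is a pair $(r,t)$ of a residue $0\le r<Z$ and an integer time $t\ge0$. A *flight* has a start $\sigma\ge0$, a period $P$, a length $L=3\cdot2^{m-1}$ with $m\ge1$, and a pattern $(r_1,t_1),\ldots,(r_\kappa,t_\kappa)$ with $0\le t_1<\cdots<t_\kappa<P$. It consists of the steps

$$(r_1,\sigma+iP+t_1),\ldots,(r_\kappa,\sigma+iP+t_\kappa)\qquad(i=0,1,\ldots,L-1).$$

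Its *end* is $\sigma+LP$. A *staircase* consists of $e$ single steps followed by one or two flights. A second flight starts no earlier than the end of the first.

We say that setup types *build* the staircase if the following holds for some level $y_0$. The heuristic places all setup rectangles before any working rectangle and creates no waste. The skyline then consists of one horizontal part for each step, in order from left to right. The part for $(r,t)$ has level $y_0+t$ and width congruent to $r$ modulo $Z$.

**Lemma 3.** *Suppose that the pattern sizes $\kappa$ are bounded by a constant. Let the integer $D$ exceed all times and ends in a staircase, and let $\bar m$ be the largest parameter $m$ of its flights. For a suitable $W$, the staircase is built by $O(e+\bar m)$ setup types with the following properties.*

*(a) Both $W/Z$ and the number of setup rectangles are $O((e+1)^2\prod mL)$, where the product is over the flights. The level $y_0$ and all setup heights are $O(\bar mD)$.*

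*(b) Every step is wider than $Z$, and the construction does not depend on the working types.*

*Moreover, suppose that there is only one flight, that $r_\kappa>0$, and that every working type of width $r_\kappa$ has height 1. Then the last step of each period can instead be given width exactly $r_\kappa$.*

**Proof.** We first define the widths for one flight. For the last flight let $V=Z$. For the first of two flights, let $V$ be the least multiple of $Z$ that is at least every width defined for the second. Put

$$s_k=r_k+3^{\kappa+1-k}V,\qquad s=s_1+\cdots+s_\kappa,\qquad U=3^{\kappa+1}V.$$

For the last assertion of the lemma, use $s_\kappa=r_\kappa$ instead. In both cases $s<U$ and $s_k>s_{k+1}+\cdots+s_\kappa$. Introduce types $Y_k$ of width $s_k$, a type $E$ of width $U$, and types with the following widths, where $1\le j\le m$:

$$w(A_0)=(2m+2)U+s,\qquad w(B_0)=(m+1)U+s,\qquad w(J_j)=(m+1-j)U+s,$$

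$$w(B_j)=w(A_{j-1})+w(B_{j-1}),\qquad w(A_j)=w(B_j)+w(J_j).$$

Since $s<U$ and $w(J_j)$ decreases with $j$, we have

$$w(B_{j-1})+w(J_j)<w(A_{j-1}).\tag{1}$$

Consider the ordered tree with root $A_m$ generated by

$$A_j\to A_{j-1}B_{j-1}J_j,\qquad B_j\to A_{j-1}B_{j-1}.$$

Its leaves are the nodes $A_0$, $B_0$ and $J_j$. Let $\ell(\cdot)$ be the number of leaves in the subtree of a node. Then $\ell(A_1)=3$ and $\ell(A_{j+1})=2\ell(A_j)$ for $j\ge1$, so the tree has $L$ leaves. Nodes $A_j$ and $B_j$ have *rank* $j$, and all leaves have rank 0.

The intended placement covers each inner node by its children. It covers a leaf of width $aU+s$ by $a$ copies of $E$ followed by $Y_1,\ldots,Y_\kappa$. The multiplicity of each type is its number of occurrences in this placement. (In particular, $B_m$ is omitted.) Put $y_0=(\bar m+2)D$ and choose the heights

$$h(A_m)=y_0-(m+1)D+\sigma,\qquad h(A_{j-1})=D,\qquad h(B_{j-1})=D+P\ell(A_{j-1}),$$

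$$h(J_j)=jD+P\ell(B_j),\qquad h(Y_k)=D+t_k,\qquad h(E)=D+t_1.$$

Let the root stand on the floor. By induction, a node of rank $j$ with $i$ leaves of its tree to its left has its top at level

$$y_0-(j+1)D+\sigma+iP.\tag{2}$$

The rectangles on the leaves therefore form the flight. The copies of $E$ together with $Y_1$ form the first step of a period.

Let $V_0$ be the least multiple of $Z$ exceeding the width of the first root. Realize the $k$th single step $(r,t)$ by one rectangle of width $V_0+(e-k)Z+r$ and height $y_0+t$. Let $W$ be the total width of these rectangles and the roots. As $w(A_m)\le(2m+3)UL$, the stated bounds hold.

It remains to show that the heuristic produces the intended placement. The single steps and roots are the widest types, have decreasing widths and have multiplicity one. So the first pass covers the floor with them in order. The levels (2), taken over both flights, are distinct and less than $y_0$. Hence the top of each node is processed as a segment by itself, and higher ranks are processed first. On such a segment, the types of an earlier flight do not fit. The types of a later flight and the working types are narrower than all types of the present flight, except possibly the modified $Y_\kappa$.

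When a node of rank $j\ge1$ is processed, all nodes of rank at least $j$ have been placed. Thus $A_{j-1}$ and $B_{j-1}$ are the two widest available types of its flight. The heuristic places $A_{j-1}$ and then, by (1), $B_{j-1}$. Any remaining space is fitted exactly by $J_j$.

When a leaf is processed, all nodes have been placed. The inequalities $s<U$ and $s_k>s_{k+1}+\cdots+s_\kappa$ then force the intended cover. The modified $Y_\kappa$ fits exactly, and it is taller than any working type of the same width. □

Once a staircase is built, we call level $y_0+t$ *time* $t$. A step or rectangle of the skyline is *due* at time $t$ if its top is at that level. The passes at time $t$ act on the maximal groups of adjacent due objects.

### 4.3. Simulation of a shift register

We use one-tape deterministic Turing machines in the following normal form. The input occupies squares $1,\ldots,N$, and the head never moves to the left of square 1. The machine accepts with a blank tape and its head on square 1. A halting configuration repeats forever. The next lemma rewrites the usual computation tableau as a shift register.

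**Lemma 4.** *For every such machine there are an integer $p\ge2$, a function $f:\{0,\ldots,p-1\}^2\to\{0,\ldots,p-1\}$ and symbols $u^*\ne v^*$ with the following property. Suppose that the machine halts within $T$ steps on an input of length $N$, and let $S\ge T+N+3$ be even. Then there is a sequence $x_0,x_1,\ldots$ with*

$$x_i=f(x_{i-1},x_{i-S})\qquad(i\ge S)$$

*such that:*

*(a) $x_i\ne x_{i'}$ whenever $i-i'$ is odd.*

*(b) $x_{S-1}=1$, and $x_i=i\bmod2$ for $i<S-N-1$. For $1\le j\le N$, the symbol $x_{S-1-j}$ depends only on square $j$ of the initial configuration and the parity of $j$.*

*(c) The machine accepts if and only if $(x_{i-1},x_{i-S})=(u^*,v^*)$ for some $i\ge S$. In that case there is such an $i$ with $i-S<S(S+1)$.*

**Proof.** Record the state in the scanned square. List configurations $0,1,2,\ldots$, each from square $S$ down to square 0, as a sequence $z_{-1},z_0,z_1,\ldots$. Let $z_i$ be the blank $\sqcup$ for $i<-1$. Squares 0 and $S$ are always blank. Hence for $i\ge S$, the symbol $z_i$ is a fixed function of $z_{i-S}$, $z_{i-S-1}$ and $z_{i-S-2}$. Define

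$$x_i=(z_i,\ z_{i-S},\ z_{i-S-1},\ i\bmod2).$$

Then $x_{i-1}$ and $x_{i-S}$ determine $x_i$ by a fixed rule $f$. Number all possible quadruples so that $(\sqcup,\sqcup,\sqcup,0)=0$ and $(\sqcup,\sqcup,\sqcup,1)=1$. This gives (a) and (b).

Let $*$ denote the accepting state on a blank square, and put $u^*=1$ and $v^*=(*,\sqcup,*,0)$. If the machine rejects, $v^*$ never occurs. Suppose that it accepts. Since $S+1$ is odd, square 1 has an even index $a$ in one of the configurations $T+1$ and $T+2$. Then $x_a=v^*$, $x_{a+S-1}=1$ and $a<(T+3)(S+1)$. Take $i=a+S$. □

We now make the heuristic compute this sequence. Let $N'$ be the odd number in $\{N+1,N+2\}$. Let $L_1$ be the least admissible flight length such that $S=N'+2L_1-1$ is at least $T+N+3$. Let $L_2$ be the least admissible length that is at least $S(S+1)$. Put

$$K=p(p+1),\qquad Z=15K,\qquad q=p(S+1)+1,$$

$$P=2K+p+pSq,\qquad t'=P-q,\qquad t_{\rm end}=(S+1)p+L_2P.$$

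For symbols $u\ne v$, let

$$t_{uv}=u+(p+1)\bigl((v-u)\bmod p\bigr).$$

Then $1\le t_{uv}<K$. These numbers are distinct, since $t_{uv}\equiv u\pmod{p+1}$ and $t_{uv}\equiv v\pmod p$. Table 1 lists the working types, whose widths are all distinct. For now their supply is unlimited.

**Table 1.** Working types for the shift register.

| Type | Width | Height | Role |
|---|---|---|---|
| $C$ | $1$ | $p$ | cell storing a symbol |
| $F$ | $3$ | $1$ | converts time to width |
| $R_0$ | $4K$ | $1$ | reads the first argument |
| $R_1$ | $4K+1$ | $p+1$ | reads the second argument |
| $R_2$ | $4K+2$ | $K$ | delay |
| $G_{uv}$ ($u\ne v$) | $4K+2+3t_{uv}$ | $K-t_{uv}+f(u,v)$ | evaluates $f$ |
| $M$ | $7K+1$ | $q$ | carries the result leftward |
| $M'$ | $8K$ | $1$ | turns $M$ into a cell |
| $X$ | $Z$ | $1$ | absorbs multiples of $Z$ |

Let $g^*$ be the width of $G_{u^*v^*}$. From left to right, the staircase consists of:

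- two single steps $(g^*-\frac15,\ t_{\rm end})$ and $(0,\ t_{\rm end}+1)$, which act as a wall before time $t_{\rm end}$;
- single steps $(1,\ jp+x_{S-1-j})$ for $j=0,\ldots,N'-1$;
- a flight with start $N'p$, period $2p$, length $L_1$ and pattern $(1,0),(1,p+1)$;
- a flight with start $(S+1)p$, period $P$, length $L_2$ and pattern
$$(4K,0),\ (3,K+1),\ (3,K+2),\ \ldots,\ (3,2K),\ (8K,t').$$

Before time $t_{\rm end}$ all processed widths are integers, and $C$ has width 1, so no gap arises. Every copy of $X$ in the skyline is due at the next integer time. Thus copies of $X$ never affect which of the other objects share a segment. A pass on width $g$ places $\lfloor g/Z\rfloor$ copies of $X$ and then fills the width $g\bmod Z$. *We may therefore ignore all copies of $X$ and compute widths modulo $Z$.*

A working rectangle that forms a segment by itself is covered by another copy of its type. We regard this as the same rectangle becoming due periodically. The *phase* of a cell is the residue modulo $p$ of the times at which it is due. Adjacent cells with different phases are never due together.

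**Lemma 5.** *Number the periods of the second flight by $i=S,\ldots,S+L_2-1$. Just before period $i$, the skyline between the wall and the unused steps consists of $S+1$ cells with phases*

$$x_{i-1},\ x_{i-2},\ \ldots,\ x_{i-S},\ x_{i-1}.\tag{3}$$

*Exactly one rectangle $G_{uv}$ is placed in period $i$, namely that with $(u,v)=(x_{i-1},x_{i-S})$. None is placed before period $S$.*

**Proof.** By Lemma 4(a), adjacent entries of (3) differ. By Lemma 4(b), the $S+1$ steps of residue 1 are due at increasing times, whose residues modulo $p$ are given by (3) with $i=S$. Each of them becomes one cell. This proves (3) for $i=S$.

Assume (3) for some $i$. Write $u=x_{i-1}$, $v=x_{i-S}$ and $t=t_{uv}$. Measure time from the start of the period, which is a multiple of $p$.

*Reading.* The step of residue $4K$ is due at time 0. It persists as $R_0$, which is always due, until it meets the rightmost cell at time $u$. (If $u=0$, they meet at once.) The two are replaced by $R_1$. This rectangle is due at the times $u+j(p+1)$ for $j\ge1$. The first of these that is congruent to $v$ modulo $p$ is $t$. At that time $R_1$ and the next cell are replaced by $R_2$, which is next due at time $K+t$. The cell now adjacent to $R_2$ has phase $x_{i-S+1}\ne v$, so it is due neither at time $t$ nor at time $K+t$.

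*Evaluation.* The steps of residue 3 become due one at a time and join a row of copies of $F$. This row is always due. Its width is at most $3K<4K$, so no wider type replaces it. At time $K+t$, the rectangle $R_2$ joins the width contributed by the first $t$ of these steps. The total is $4K+2+3t$, and $G_{uv}$ is placed. It is next due at time

$$\tau=2K+f(u,v)=2K+x_i.$$

By then the other $K-t$ steps of residue 3 have become due. The adjacent cell is not due at time $\tau$, since $x_{i-S+1}\ne x_i$. The segment thus has width $7K+2$, and it is filled by $M$ followed by a cell of phase $x_i$. The skyline now reads

$$x_{i-1},\ \ldots,\ x_{i-S+1},\ M,\ x_i.$$

*Transport.* Consecutive cells in this list have different phases, so a segment containing $M$ contains at most one cell. A segment with $M$ and a cell is refilled with $M$ on the left, and the cell keeps its phase. The rectangle $M$ is due at the times $\tau+jq$, and $q\equiv1\pmod p$. Hence it passes its left neighbor within any $p$ consecutive values of $j$. It reaches the wall by $j=p(S-1)$. Moreover,

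$$\tau+(pS-1)q<t'\qquad\text{and}\qquad t'+pS-1<\tau+pSq<P.\tag{4}$$

*Writing.* At time $t'$ the last step of the period produces $M'$. This rectangle is always due, and it passes cells in the same way as $M$. It has passed all $S$ cells by time $t'+pS-1$. By (4), $M$ is already at the wall at time $t'$ and is not due again until $\tau+pSq$. At that time $M$ and $M'$ form a segment of width $15K+1\equiv1\pmod Z$. The adjacent cell is not due, since $x_{i-1}\ne x_i$. The segment becomes one cell of phase $x_i$, which gives (3) for $i+1$. □

### 4.4. Optimality of the implementation

We next make the outcome of the computation visible in the height.

**Lemma 6.** *Fix a machine and $0<\varepsilon<1$. Given an input of length $N$ and a bound $T$ on the running time, we can construct an instance of* GAP$_\varepsilon$ *such that $h_{\rm BF}\le(1+\varepsilon)H$ if and only if the machine accepts. It has $O(N+\log T)$ types, and all its numbers are at most $(N+T)^{O(1)}$. The construction takes $(N+\log T)^{O(1)}$ time, and it needs only logarithmic space if $T$ is polynomial in $N$.*

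**Proof.** Build the staircase of Section 4.3 by Lemma 3. The resulting $W$ is a multiple of $\frac15$. Give each working type the multiplicity $\lceil W\rceil(t_{\rm end}+2)$, so that none runs out by time $t_{\rm end}$. Then make two changes.

First, replace $G_{u^*v^*}$ by two types $G'$ and $G''$ of widths $g^*-\frac12$ and $\frac12$. Both have height 1 and multiplicity 1. Let $\eta$ be the sum of the heights of all rectangles defined so far, including the setup rectangles, and let $H=\lceil2/\varepsilon\rceil\eta$.

Second, add $5W$ *poles* of width $\frac15$ and height $H$. The poles fill exactly one row, so $H\le h_{\rm OPT}\le H+\eta$.

On a space of integer width, $G'$ is chosen exactly when $G_{u^*v^*}$ would have been chosen, and $C$ takes precedence over $G''$ and the poles. So the execution follows Lemma 5 until $G'$ is placed or time $t_{\rm end}$ is reached.

Suppose that the machine rejects. Then $G'$ is still available at time $t_{\rm end}$, when the leftmost step is processed as a segment by itself. Its width is congruent to $g^*-\frac15$. It receives copies of $X$ and then $G'$, which leaves a space of width $\frac3{10}$. Only a pole fits there, so a pole is placed at an $x$-coordinate congruent to $\frac12$ modulo 1. If $h_{\rm BF}<2H$, some horizontal line would cross the interiors of all poles. Their total width is $W$, so all their $x$-coordinates would be multiples of $\frac15$. This is a contradiction, and hence $h_{\rm BF}\ge2H$.

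Suppose that the machine accepts. Then $G'$ and $G''$ are placed side by side before time $t_{\rm end}$, with their tops at the same level. From then on, all segments and all unplaced rectangles have widths divisible by $\frac15$. No waste arises as long as a pole is unplaced. During that time some vertical line in the strip meets no pole, and the skyline on this line has level at most $\eta$. Thus every rectangle up to and including the last pole is placed at level at most $\eta$, and its top is at most $H+\eta$. The remaining rectangles add at most $\eta$. Hence $h_{\rm BF}\le H+2\eta\le(1+\varepsilon)H$.

Finally, multiply $W$ and all widths by 10. The number $p$ and the pattern sizes are constants, and $S=O(N+T)$. Lemma 3 therefore gives the stated sizes. All numbers are obtained from the explicit formulas above by arithmetic on $O(\log(N+T))$ bits, which gives the time and space bounds. □

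By Lemma 6, the exponent in Theorem 1 is optimal up to a constant factor.

**Theorem 2.** *Fix $0<\varepsilon<1$. The following statements hold for both* HEIGHT *and* GAP$_\varepsilon$.

*(a) There is a constant $\delta>0$ such that no algorithm solves the problem in $2^{\delta d}b^{O(1)}$ time, and none solves it in $n^{\delta}b^{O(1)}$ time.*

*(b) The problem is EXPTIME-complete.*

*(c) If the rectangles are listed individually, the problem is P-complete under logarithmic-space reductions, even with all numbers written in unary.*

**Proof.** By the time hierarchy theorem [9] and the polynomial simulations between machine models, there are a constant $c$ and a language that a one-tape machine decides in $T=2^{cN}$ steps, but that no algorithm decides in $O(2^N)$ time. Lemma 6 reduces this language to instances with $d\le c'N$, $n\le2^{c'N}$ and $b=N^{O(1)}$, for a constant $c'$. With $\delta=1/(2c')$, either running time in (a) would decide the language in $2^{N/2}N^{O(1)}$ time. This proves (a).

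For hardness in (b) and (c), apply Lemma 6 with $T=2^{N^{O(1)}}$ and $T=N^{O(1)}$, respectively. In the second case all sizes and multiplicities are polynomial in $N$. Membership follows in both cases by running the heuristic. □

## 5. Time complexity in the number of rectangles

Theorem 2(a) excludes some small power of $n$. We now show that, under SETH, every power less than 1 is excluded. The copies of $X$ in Section 4.3 are too numerous for this purpose, so we use a different set of working types.

**Lemma 7.** *Fix $k$. From a $k$-CNF formula with $N$ variables we can construct, in polynomial time, an instance with $n\le2^{N+o(N)}$ and a number $H$ such that $h_{\rm BF}\le H$ if and only if the formula is satisfiable.*

**Proof.** We may assume that $N$ is large and that the $\mu$ clauses are distinct, so $\mu=N^{O(1)}$. Split the variables into $\lceil N/\gamma\rceil$ groups of size at most $\gamma=\lceil2\log_2N\rceil$. Assign distinct primes between $2^\gamma$ and $2^{\gamma+1}$ to the groups. There are enough such primes by the prime number theorem.

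An integer $i$ encodes the assignment that gives each group the lowest bits of the residue of $i$ modulo its prime. Let $L$ be the least admissible flight length that is at least the product of the primes. Then $L=2^{N+o(N)}$. By the Chinese remainder theorem, every assignment is encoded by some $0\le i<L$.

Whether $i$ satisfies clause $c$ depends only on $i\bmod\rho_c$, where $\rho_c=N^{O(1)}$ is a product of at most $k$ of the primes. Call a residue *bad* for $c$ if it violates the clause. Put

$$\lambda=\lceil\log_2L\rceil,\quad \omega_1=1,\quad \omega_{c+1}=2^{\lambda+1}\rho_c\,\omega_c,\quad \omega=\omega_{\mu+1},\quad \Delta=\sum_{c=1}^{\mu}\omega_c,\quad Z=4\omega.$$

The staircase consists of the single step $(3\omega-\Delta,0)$ and one flight with start 0, period 2, length $L$ and pattern $(2\omega+2\Delta,0),(2\omega,1)$. By the last assertion of Lemma 3, we give the second step of each period width exactly $2\omega$. Table 2 lists the working types. There $\Lambda$ is the sum of the heights of all rectangles other than the flag, including the setup rectangles.

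**Table 2.** Working types for the satisfiability test.

| Type | Width | Height | Multiplicity |
|---|---|---|---|
| residue ($1\le c\le\mu$, $0\le r<\rho_c$) | $(2r+1)\omega_c$ | 2 if $r$ is bad for $c$, otherwise 1 | $2L$ |
| digit ($1\le c\le\mu$, $1\le a\le\lambda$) | $2^a\rho_c\omega_c$ | $1$ | $2L$ |
| marker | $\omega$ | $1$ | $2L$ |
| probe | $2\omega$ | $1$ | $2L$ |
| flag | $3\omega$ | $\Lambda$ | $1$ |
| pillar | $Z$ | $2L$ | $\lceil W/Z\rceil$ |

Let $H=y_0+2L-1+\Lambda$. By Lemma 3, $n\le LN^{O(1)}$ and $b=N^{O(1)}$.

For $0\le i<L$, let $\xi_i=\omega+(2i+1)\Delta$. Since $(2i+1)\omega_c\le\omega_{c+1}-\omega_c$, we have

$$\sum_{c'<c}(2i+1)\omega_{c'}<\omega_c\qquad(1\le c\le\mu+1).$$

In particular, $\omega\le\xi_i<2\omega$. A space of width $\xi_i$ is therefore filled first by the marker. Then, for $c=\mu,\ldots,1$, it receives the digit rectangles for the binary expansion of $\lfloor i/\rho_c\rfloor$, followed by the residue rectangle for $i\bmod\rho_c$. We call this filling *row $i$*. It is a stable run without a gap, and it uses each type at most once. All its rectangles have height 1 if and only if $i$ satisfies the formula.

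We claim that for $i<L$, if none of $0,\ldots,i-1$ satisfies the formula, then the only pass at time $2i$ places pillars followed by row $i$. No pillar is due before time $2L$, and each other type is used at most once at each time. So the multiplicities suffice for the passes described below.

At time 0 the first two steps form one segment, of width congruent to $5\omega+\Delta\equiv\xi_0\pmod Z$. This proves the claim for $i=0$.

Suppose that row $i$ has been placed and contains a rectangle of height 2. At time $2i+1$, each maximal group of rectangles of height 1 that lies to the left of such a rectangle is reproduced, by (S). The remaining rectangles of height 1 form a possibly empty final part of the row. This part excludes the marker, so its width is less than $\omega$. Together with the step of width $2\omega$, it forms a segment of width less than $3\omega$. This segment is filled by a probe followed by the same final part. At time $2i+2$, all these rectangles, the rectangles of height 2 and the next step (if $i+1<L$) are due. Their total width is congruent to

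$$\xi_i+2\omega+(2\omega+2\Delta)\equiv\xi_{i+1}\pmod Z.$$

This proves the claim.

If the formula is unsatisfiable, the flag is thus not placed before time $2L$, and $h_{\rm BF}>H$.

Otherwise let $i$ be the least satisfying integer. At time $2i+1$, all of row $i$ joins the step of width $2\omega$. The total width lies in $[3\omega,4\omega)$, so the flag is placed, and its top is at level at most $H$.

It remains to bound the other rectangles in this case. The part of the strip to the left of the flag contains a pillar, so it is wide enough for every remaining type. A segment in this part can therefore be raised only if it has a neighbor in the same part. Consequently the skyline in this part never exceeds the highest top of a placed rectangle other than the flag. The same holds for the lowest level. Each placement thus increases that highest top by at most the height of the placed rectangle, as it did before the flag was placed. So it never exceeds $\Lambda\le H$, and $h_{\rm BF}\le H$. □

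By Lemma 7, an algorithm for HEIGHT with running time $n^{1-\varepsilon}b^{O(1)}$ would solve $k$-SAT in $2^{(1-\varepsilon)N+o(N)}$ time for every $k$. We have the following theorem.

**Theorem 3.** *If SETH holds, then for no $\varepsilon>0$ can $h_{\rm BF}$ be computed in $n^{1-\varepsilon}b^{O(1)}$ time.*

The lower bounds of Theorems 2 and 3 also hold when rotations of 90° are allowed. As in the sorting argument of [10], it suffices to make every rectangle too tall to be rotated, which we do by multiplying $H$ and all heights by $W+1$.

## 6. Conclusions

We studied the best-fit heuristic with left placement and fixed orientation on instances with multiplicities. Together with the implementation of Imahori and Yagiura, Theorem 1 computes its height in $\min\{n,2^{O(d)}\}\,b^{O(1)}$ time. The second term cannot be replaced by $2^{o(d)}$, and under SETH the first cannot be replaced by $n^{1-\varepsilon}$. For listed rectangles, P-completeness excludes an implementation in polylogarithmic time on polynomially many processors unless P = NC.

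The best constant in the exponent of $2^{\Theta(d)}$ remains open. Our proofs use left placement, and we have not determined whether the same bounds hold for the other two placement strategies of [3].

## References

[1] Anderson RJ, Mayr EW, Warmuth MK. Parallel approximation algorithms for bin packing. Information and Computation 1989;82:262–77.

[2] Aşık ÖB, Özcan E. Bidirectional best-fit heuristic for orthogonal rectangular strip packing. Annals of Operations Research 2009;172:405–27.

[3] Burke EK, Kendall G, Whitwell G. A new placement heuristic for the orthogonal stock-cutting problem. Operations Research 2004;52:655–71.

[4] Chazelle B. The bottom-left bin-packing heuristic: an efficient implementation. IEEE Transactions on Computers 1983;32:697–707.

[5] Cook M. Universality in elementary cellular automata. Complex Systems 2004;15:1–40.

[6] Disser Y, Skutella M. The simplex algorithm is NP-mighty. In: Proceedings of the 26th ACM-SIAM symposium on discrete algorithms, 2015. p. 858–72.

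[7] Fearnley J, Savani R. The complexity of the simplex method. In: Proceedings of the 47th ACM symposium on theory of computing, 2015. p. 201–8.

[8] Goemans MX, Rothvoss T. Polynomiality for bin packing with a constant number of item types. Journal of the ACM 2020;67(6).

[9] Hartmanis J, Stearns RE. On the computational complexity of algorithms. Transactions of the American Mathematical Society 1965;117:285–306.

[10] Imahori S, Yagiura M. The best-fit heuristic for the rectangular strip packing problem: an efficient implementation and the worst-case approximation ratio. Computers & Operations Research 2010;37:325–33.

[11] Impagliazzo R, Paturi R. On the complexity of k-SAT. Journal of Computer and System Sciences 2001;62:367–75.

[12] Jansen K, Ohnesorge F, Pirotton L. A tight double-exponentially lower bound for high-multiplicity bin packing. arXiv:2512.02691, 2025.

[13] Koana T, Kumabe S. High-multiplicity bin packing is FPT. arXiv:2609.16923, 2026.

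[14] Stockmeyer LJ, Meyer AR. Word problems requiring exponential time. In: Proceedings of the 5th ACM symposium on theory of computing, 1973. p. 1–9.
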